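\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A cube-root law for neuronal death in sparse inhibitory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a sparse network of heterogeneous inhibitory neurons, increasing the synaptic strength $g$ first silences neurons and then reactivates them. Here we determine how far the silencing can go. We study deterministic leaky integrate-and-fire neurons with instantaneous synapses, $K$ random inputs each and random initial potentials. The network size is sent to infinity before $K$, and the activity is recorded for a time $K^\tau$, $\tau>1$, after an arbitrarily long transient. For uniformly distributed excitabilities we prove that the minimal fraction of active neurons over $0<g\le K/\ln^2K$ is $K^{-1/3}$, and that it is reached at $g=K^{1/3}$, both up to powers of $\ln K$. On either side of a logarithmic window around the minimum we obtain the active fraction with its exact leading constant, for $1\ll g\ll K/\ln K$. No Poissonian, stationary or asynchronous firing is assumed. The main step is a proof that, beyond the minimum, the network cannot lock onto a small set of winners. The exponent $1/3$ is set by the upper edge of the distribution of the excitabilities, and we give examples realizing every exponent between $0$ and $1$.
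\end{abstract}

\maketitle

\section{Introduction}

Mutual inhibition lets the most excitable neurons of a population silence the others. In sparse networks this Winner Takes All (WTA) mechanism has a limit, because strong inhibition also produces fluctuations which bring silent neurons back to threshold. The effect was observed in models of the striatum~\cite{ponzi,angulo2016}.

Angulo-Garcia, Luccioli, Olmi and Torcini~\cite{source} isolated it in a network of Leaky Integrate-and-Fire (LIF) neurons with in-degree $K$ and pulses of amplitude $g/K$. They found that the fraction $n_A$ of active neurons has a minimum at a coupling $g_m$, which they identified with the passage from mean-driven to fluctuation-driven firing. In their simulations the minimum deepens and moves to the right as $K$ grows. Their theory treats the inputs as independent Poisson trains, and combines shot-noise firing rates~\cite{richardson,olmi} with a Kramers formula containing a fitted time scale. It states no scaling law in $K$, although the factor $g/\sqrt K$ in the current fluctuations might suggest $g_m\propto\sqrt K$. For a related model with delay, simulations at fixed network size showed $g_m$ growing faster than a power of $K$~\cite{luccioli}.

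The Poisson assumption is standard for sparse networks~\cite{brunel}, but here it assumes the point at issue. If the winners repeated a periodic pattern, each loser would receive a periodic input, and waiting would never reactivate it. Self-consistent numerical schemes dispense with the assumption~\cite{dummer}, and mean-field studies of balanced networks describe the suppression of activity by heterogeneity or strong inhibition~\cite{pyle,landau,khajeh}. We know of no earlier result that gives the depth or the position of the minimum as a function of $K$.

In this paper we prove that, for uniformly distributed excitabilities and large $K$,
\begin{equation}
\frac{c}{K^{1/3}\ln^3K}\le\inf_{0<g\le K/\ln^2K}n_A\le\frac{C\ln^{2/3}K}{K^{1/3}}\;,
\label{intro}
\end{equation}
and that $g_m=K^{1/3+o(1)}$. Here the synapses are instantaneous, the initial potentials are independent and uniform, the limit of infinite network size is taken first, and the observation time is $K^\tau$ with $\tau>1$. The bounds are uniform in the length of the discarded transient, provided that it is at least $\ln K$. We also find the asymptotic form of the descending and of the ascending branch. If the density of the excitabilities behaves as $u^{\beta-1}$ at distance $u$ from its upper edge, in the precise form \eqref{F} below, then $1/3$ is replaced by $\beta/(\beta+2)$.

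The exponent has a simple origin. Inhibitory feedback keeps the population rate of order $1/g$. Up to logarithms, the winners therefore form a fraction $1/g$ of the network, and the input fluctuations have size $\sqrt{g/K}$. These fluctuations can reactivate a layer of excitabilities of the same width, and $1/g+\sqrt{g/K}$ is smallest at $g\simeq K^{1/3}$. The difficult part is the lower bound, namely to show that the deterministic network does reactivate the whole layer.

Section~\ref{sec:model} introduces the model. The two branches are treated in Sects.~\ref{sec:death} and~\ref{sec:rebirth}, and the minimum in Sect.~\ref{sec:min}. Section~\ref{sec:disc} compares the results with Ref.~\cite{source} and lists what remains open. Three technical lemmas are proved in the Appendices.

\section{Model and Methods}
\label{sec:model}

We consider $N$ neurons with membrane potentials
\begin{equation}
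\dot v_i=I_i-v_i-G\sum_{j\to i}\sum_n\delta(t-t_j^n),\qquad G=\frac gK\;.
\label{model}
\end{equation}
Neuron $i$ fires at time $t$ if $v_i(t^-)=1$, and is then reset to $0$. Pulses arriving at the same instant are subtracted after the reset. Each neuron draws its $K$ pre-synaptic neurons uniformly among the other $N-1$, so the links are directed. The initial potentials are uniform on $[0,1)$. The excitabilities lie in $[l_1,l_2]$, with $1\le l_1<l_2$. We write $I=l_2-u$, $\Delta=l_2-l_1$, $b=l_2-1$, and assume
\begin{equation}
F(x):=\PP(u\le x)=(x/\Delta)^\beta,\qquad 0\le x\le\Delta,
\label{F}
\end{equation}
for some $\beta>0$. All these choices are independent. The uniform distribution of Ref.~\cite{source} corresponds to $\beta=1$.

Inter-spike intervals are at least $T_*=\ln(l_2/b)$. The filtered spike train of a neuron,
\[
y(t)=\sum_{t^n\le t}\e^{-(t-t^n)},
\]
therefore satisfies $y\le l_2$, and
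\begin{equation}
y(t)>l_2\e^{-d}\ \Longrightarrow\ \text{a spike in }(t-d,t].
\label{recent}
\end{equation}
Let $X=G\sum_{j=1}^Ky_j$ be the filtered input of the neuron and $v_0$ its initial potential. Integration of \eqref{model} gives
\[
1-v(t)=X(t)+y(t)+u(1-\e^{-t})+(l_2-v_0)\e^{-t}-b .
\]
The left side is non-negative, and its left limit vanishes at each spike. With $b_t=b-(l_2-\frac12)\e^{-t}$, this has four consequences:
\begin{align}
&y(t)\ge b-l_2\e^{-t}-u-X(t),\label{ya}\\
&y(t)\ge b_t-u-X(t)\quad\text{if }v_0\ge\tfrac12,\label{yb}\\
&\text{spike at }t\ \Longrightarrow\ u\le b-X(t^-),\label{one}\\
&\text{spikes at }s<t\ \Longrightarrow\ X(t^-)\le b_t-\tfrac12\e^{-(t-s)}.\label{two}
\end{align}
For \eqref{one} we used $v_0<I$. For \eqref{two} we used $v_0<1$ and $y(t^-)\ge\e^{-(t-s)}\ge\e^{-t}$.

A neuron is called \emph{active} if it fires in the window $(t_0,t_0+t_S]$. The following description of a large network is proved in Appendix~A.

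\begin{lemma}\label{lem:limit}
Fix $K$ and $g$. There is a law of spike trains with the following properties. A neuron driven by $K$ independent trains with this law, which are also independent of $(u,v_0)$, emits a train with the same law. The mean spike measure $\rho$ has no atoms. For fixed $t_0$ and $t_S$, the fraction of active neurons in \eqref{model} converges in probability, as $N\to\infty$, to
\[
n_A=\PP\big(\text{a spike in }(t_0,t_0+t_S]\big).
\]
\end{lemma}

From now on we work with this law, which need not be stationary. We set
\[
L=\ln K,\quad \sigma^2=\frac{bg}{2K},\quad \eta=\sigma\sqrt L,\quad \kappa=\frac{\beta}{\beta+2},
\]
and take $t_S=K^\tau$, with $\tau>1$ fixed, and any $t_0\ge L$. In Sects.~\ref{sec:death} and~\ref{sec:rebirth} we consider an arbitrary sequence of parameters with
\begin{equation}
K\to\infty,\qquad g\to\infty,\qquad gL/K\to0 ,
\label{regime}
\end{equation}
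and all statements are meant for large $K$. Thus $\eta\to0$ and $1/K=o(\sigma)$. Positive constants $c,C$ depend only on $l_1,l_2,\beta,\tau$ and may change from line to line. All $o(\cdot)$ terms are uniform in the time variables. We put $A=\tau+\beta+3$ and call $U_k=(k,k+1]$, $k=0,1,\dots$, the \emph{cells}.

The mean input, its downward fluctuation and its excess over $b_t$ are
\[
m=\E X,\qquad \xi=m-X,\qquad D(t)=m(t)-b_t .
\]
The function $m(t)=g\int_0^t\e^{-(t-s)}\rho(ds)$ is continuous, and
\begin{equation}
g\rho((s,t])=m(t)-m(s)+\int_s^tm(t')\,dt' .
\label{balance}
\end{equation}

We often use a standard bound for a sum $S$ of independent variables $Y_j\ge0$, which follows from $\e^{-w}\le1-w+w^2/2$ for $w\ge0$:
\begin{equation}
\PP(S\le\E S-x)\le\exp\Big(-\frac{x^2}{2\sum_j\E Y_j^2}\Big),\quad x\ge0.
\label{tail}
\end{equation}
For $S=X(t)$ the sum of the second moments is
\[
V(t):=KG^2\,\E y(t)^2\le l_2G\,m(t).
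\]

\section{Moderate Inhibition: \\ The Descending Branch}
\label{sec:death}

We first show that the feedback holds the mean input close to $b$, and hence the population rate close to $b/g$.

\begin{lemma}\label{lem:up}
For all $t$ we have $m(t)\le b+C\eta$. Consequently, for $s<t$ and $x\ge0$,
\begin{align}
g\rho((s,t])&\le(b+C\eta)(t-s+1),\label{rate}\\
\PP(\xi(t)\ge x\sigma)&\le\e^{-cx^2}.\label{crude}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $m(t)=b+C_1\eta$, and define $\delta$ by $b\e^\delta=b+C_1\eta/2$. If $C_1$ is a large constant, \eqref{tail} gives $X(t)>b\e^\delta$ with probability at least $1-K^{-2}$. In that case $X(s^-)>b$ for $s\in(t,t+\delta]$, and \eqref{one} excludes a spike there. Since $\delta<T_*$, we get $g\rho((t,t+\delta])\le1/K$. Thus $m(s)\le m(t)\e^{-(s-t)}+1/K$ on this interval, and $m(t+\delta)<m(t)$. As $m$ is continuous and $m(0)=0$, every excursion of $m$ above $b+C_1\eta$ has height at most $1/K$. The two consequences follow from \eqref{balance} and \eqref{tail}.
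\end{proof}

The width $h$ of the layer of winners is defined by
\begin{equation}
F(h)=\frac{b\ln g}{\beta g}\;.
\label{h}
\end{equation}

\begin{lemma}\label{lem:low}
For all $t$ we have $D(t)\ge-C(h+\sigma)$. For $t\ge L$ we have $m(t)\ge b-h-o(h+\eta)$.
\end{lemma}

\begin{proof}
Let $h'=h/\ln g$, so that $\ln(1/h')\sim\beta^{-1}\ln g$. By \eqref{recent} and \eqref{rate},
\[
\PP(y(t)>h')\le(1+o(1))F(h).
\]
By \eqref{yb}, $y(t)>h'$ holds on the intersection of the independent events $v_0\ge\frac12$, $\xi(t)\le C\sigma$ and $u<-D(t)-C\sigma-h'$. For large $C$ the first two have probability at least $\frac12$ each. Hence $F(-D(t)-C\sigma-h')\le5F(h)$, which gives the first claim.

For $t\ge L$ we use instead \eqref{ya} and the event $\xi(t)\le\sigma L^{1/4}$, whose probability tends to one. This yields
\[
F\big(b-m(t)-l_2/K-\sigma L^{1/4}-h'\big)\le(1+o(1))F(h),
\]
and the second claim follows.
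\end{proof}

The next lemma, proved in Appendix~B, reduces continuous time to a few points in each cell.

\begin{lemma}\label{lem:grid}
For each $k$ there is a deterministic set $\Gamma_k\subset[k,k+1)$ of at most $CL$ points, containing $k$, with the following property. Outside an event of probability at most $K^{-A}$, for all $t\in U_k$,
\[
\xi(t^-)\le\max\{\xi(a_t),0\}+C\sigma\quad\text{and}\quad\xi(t^-)\le C\eta ,
\]
where $a_t$ is the last point of $\Gamma_k$ strictly before $t$.
\end{lemma}

It follows that the network creates a long refractory period, although the model contains none.

\begin{lemma}\label{lem:refr}
Define $R$ by $\e^{-R}=C_2(h+\eta)$, with $C_2$ a large constant, so that $R\to\infty$ and $R\le L$. For every $k$, the probability of two spikes $s<t$ with $t\in U_k$ and $t-s\le R$ is at most $K^{-A}$.
\end{lemma}

\begin{proof}
By \eqref{two} and Lemma~\ref{lem:low}, such a pair requires $\xi(t^-)\ge\frac12\e^{-R}-C(h+\sigma)$. For large $C_2$ this exceeds the bound $C\eta$ of Lemma~\ref{lem:grid}.
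\end{proof}

The refractory period determines the variance of the input. In Appendix~B we deduce the following tails.

\begin{lemma}\label{lem:gauss}
For $t\ge R/2$ we have $m(t)=b+o(1)$ and $V(t)=(1+o(1))\sigma^2$. Moreover,
\begin{equation}
\PP(\xi(t)\ge x\sigma)=\exp\big[-(1+o(1))x^2/2\big]
\label{gauss}
\end{equation}
whenever $x\to\infty$ and $x=O(\sqrt L)$.
\end{lemma}

Let $\xi^*$ be the supremum of $\xi(t^-)$ over the window, which meets at most $2t_S$ cells. By Lemma~\ref{lem:grid}, $\PP(\xi^*>C\eta)\le2K^{\tau-A}$. The same lemma, \eqref{gauss} and a union bound give $\PP(\xi^*>(\sqrt{2\tau}+\eps)\eta)\to0$ for each fixed $\eps>0$.

Suppose that $b-m(t)\le d$ throughout the window. By \eqref{one} an active neuron has $u\le d+\xi^*$, and $u$ is independent of $\xi^*$. Hence
\begin{multline}
n_A\le F\big(d+(\sqrt{2\tau}+\eps)\eta\big)\\+o(1)\,F(|d|+C\eta)+2K^{\tau-A}.
\label{transfer}
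\end{multline}
The last term is both $o(F(\sigma))$ and $o(F(h))$.

\begin{theorem}\label{th:death}
In the regime \eqref{regime},
\begin{align}
n_A&\ge(1-o(1))\,\frac bg\,\ln\frac1{h+\eta}\;,\label{deathlow}\\
n_A&\le(1+o(1))\,F\big(h+\sigma\sqrt{2\ln t_S}\big).\label{deathup}
\end{align}
If moreover $g=o(K^\kappa L^{1-2\kappa})$, then
\begin{equation}
n_A\sim\frac{b\ln g}{\beta g}\;,
\label{death}
\end{equation}
and the event of being active differs from $\{u\le h\}$ by an event of probability $o(n_A)$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{transfer} with $d=h+o(h+\eta)$, from Lemma~\ref{lem:low}. By \eqref{balance} and Lemma~\ref{lem:gauss}, the mean number of spikes in $(t_0,t_0+R]$ is $(b+o(1))R/g$. This number never exceeds $CL$, and by Lemma~\ref{lem:refr} it exceeds one with probability at most $CLK^{-A}$. This proves \eqref{deathlow}.

The additional condition on $g$ gives $\eta=o(h)$, so both bounds are asymptotic to $F(h)$. In this case, outside an event of probability $2K^{\tau-A}$, an active neuron has $u\le d+C\eta=(1+o(1))h$. Together with $n_A\sim F(h)$, this proves the last claim.
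\end{proof}

For $\beta=1$, Eq.~\eqref{death} is the large-$g$ form of the solution obtained in Ref.~\cite{source} for the fully coupled network. On this branch dilution has no effect at leading order.

\section{Strong Inhibition: \\ The Ascending Branch}
\label{sec:rebirth}

The neurons within one standard deviation of the top excitability form a fraction $F(\sigma)$ of the network. We compare it with $1/g$, and assume in this Section, besides \eqref{regime}, that
\begin{equation}
Q:=gF(\sigma)\ge L^6 .
\label{Q}
\end{equation}
Then $g\ge L^6$, $h=o(\sigma)$ and $\e^{-R}\le C\eta$. We set
\[
z=\sqrt{2\ln(Q/L)},
\]
so that $z\to\infty$, $z\le\sqrt{2L}$ and $z=\sqrt{2\ln Q}+o(\sqrt L)$.

\subsection{Distance from threshold}

The mean effective input of a neuron is $I-m(t)$. The next lemma shows that, after the transient, it is below threshold for every neuron.

\begin{lemma}\label{lem:gap}
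(a) For all $t\ge R/2$ we have $D(t)\ge(1-o(1))z\sigma$.

(b) For fixed $\eps>0$, every cell $U_k$ with $k\ge L$ contains a time at which $D\le z\sigma+\eps\eta$.
\end{lemma}

\begin{proof}
(a) Suppose that $v_0\ge\frac12$, $u\le\sigma$ and $\xi(t)\ge D(t)+2\sigma$. Then \eqref{yb} gives $y(t)\ge\sigma>l_2/K$, so the neuron has fired in $(t-L,t]$. By independence and \eqref{rate},
\[
\PP(\xi(t)\ge D(t)+2\sigma)\le CL/Q=C\e^{-z^2/2}.
\]
By \eqref{gauss}, this excludes $D(t)+2\sigma\le(1-\eps)z\sigma$ for any fixed $\eps\in(0,1)$.

(b) By \eqref{balance} and Lemma~\ref{lem:gauss}, a spike occurs in $U_k$ with probability at least $c/g$. Suppose that $D>z\sigma+\eps\eta$ on $U_k$. By \eqref{one}, a spike at $t\in U_k$ implies
\[
0\le u\le\xi(t^-)-D(t)+l_2/K .
\]
Outside the exceptional event of Lemma~\ref{lem:grid}, this forces both $u\le C\eta$ and $\xi(a)\ge z\sigma+\eps\eta/2$ for some $a\in\Gamma_k$. By independence, \eqref{gauss} and $z^2\le2L$, the probability of a spike is then at most
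\[
F(C\eta)\cdot CL\cdot\frac LQ\,K^{-\eps^2/8+o(1)}+K^{-A}=o(1/g),
\]
which is a contradiction.
\end{proof}

\subsection{Loss of memory}

We now show that the sets of neurons firing at two different times are almost disjoint. The idea is that a small overlap among the inputs produces a still smaller overlap among the outputs. Such overlap recursions are familiar from diluted automata in discrete time~\cite{derrida}. Here there is no time step to iterate, and input correlations at short lags are large. We handle the first difficulty by continuity and the second by the refractory period.

\begin{proposition}\label{prop}
For all $k\le l$, the probability of two spikes $s<t$ with $s\in U_k$ and $t\in U_l$ is at most $1/(gL^2)$.
\end{proposition}

\begin{proof}
Let $B_{kl}(T)$ be this event with the further condition $t\le T$, and let $r(T)=\sup_{k\le l}\PP(B_{kl}(T))$. We have $r(0)=0$ and $0\le r(T')-r(T)\le\rho((T,T'])$ for $T<T'$, so $r$ is continuous. It is therefore enough to show that, for large $K$ and all $T$,
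\begin{equation}
r(T)\le\frac1{gL^2}\quad\Longrightarrow\quad r(T)\le\frac1{2gL^2}\;.
\label{boot}
\end{equation}
Assume the left side and fix $k\le l$. If $l-k\le R-1$, Lemma~\ref{lem:refr} gives $\PP(B_{kl}(T))\le K^{-A}$. Suppose then that $l-k>R-1$.

Put $L'=(2+1/\beta)L$ and $W=(k-L',k+1]$. Let $J$ be the set of inputs which fire in $W$. Split $X=X_1+X_2$, where $X_1$ is due to the inputs in $J$ and $X_2$ to the others. Let $\mathcal G$ be the $\sigma$-field generated by $u$, $v_0$, $J$ and the entire trains of the inputs in $J$. Write $\chi$ for the indicator that a train has a spike in $W$. By \eqref{rate}, $p:=\E\chi\le CL/g\to0$.

\emph{Step 1: the first spike.} We claim that a spike in $U_k$ implies an event $H\in\mathcal G$ with $\PP(H)\le CL/g$.

If $k\le L'$, then $\mathcal G$ determines the neuron up to time $k+1$, and we take for $H$ the event of a spike in $U_k$. Otherwise let
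\[
Z=\sup_{s\in U_k}\big(b-X_1(s^-)\big),\qquad H=\{u\le Z\}.
\]
By \eqref{one}, a spike in $U_k$ implies $H$. For $s\in U_k$ we have $X_2(s^-)\le gl_2\e^{-L'}$. Put $\delta=(g+2)l_2\e^{-L'}$. If $u<Z-\delta$, then \eqref{ya} gives $y(s^-)>l_2\e^{-L'}$ for some $s\in U_k$, so the neuron fires in $W$. Since $u$ is independent of $Z$,
\[
\PP(H)\le p+C\delta^{\min(\beta,1)}\le p+C/K\le CL/g .
\]

\emph{Step 2: the second spike.} On $B_{kl}(T)$, Eq.~\eqref{two} gives $\xi(t^-)\ge D(t)$ for some $t\in U_l$ with $t\le T$. We have $l\ge R/2$ and $z\to\infty$. By Lemmas~\ref{lem:grid} and~\ref{lem:gap}(a), outside an event of probability $K^{-A}$ there is thus a point $a\in\Gamma_l$, $a<T$, with
\begin{equation}
\xi(a)\ge(1-o(1))z\sigma .
\label{need}
\end{equation}
Fix a point $a\in\Gamma_l$ with $a<T$, and write $\xi(a)=\xi_1+\xi_2+\xi_3$, where
\begin{align*}
\xi_1&=\E X_1(a)-X_1(a),\\
\xi_2&=\E X_2(a)-\E[X_2(a)\,|\,\mathcal G],\\
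\xi_3&=\E[X_2(a)\,|\,\mathcal G]-X_2(a).
\end{align*}

\emph{Step 3: the shared inputs.} The variable $X_1(a)$ is a sum of $K$ independent copies of $G\chi y(a)$. Write $y(a)=\e^{-(a-k-1)}y(k+1)+\tilde y$, where $\tilde y$ is due to the spikes in $(k+1,a]$. Then
\[
\chi y(a)^2\le C\e^{-2R}y(k+1)+C\chi\tilde y .
\]
The interval $W$ meets at most $CL$ cells $U_{k'}$, and a cell contains a bounded number of spikes. Therefore
\[
\E[\chi\tilde y]\le C\sum_{l'=k+1}^{l}\e^{-(l-l')}\sum_{k'}\PP(B_{k'l'}(T))\le CL\,r(T).
\]
By the hypothesis in \eqref{boot},
\[
KG^2\,\E[\chi y(a)^2]\le C\sigma^2(\eta^2+1/L).
\]
Now \eqref{tail} shows that $\xi_1\le C\sigma(\eta\sqrt L+1)$ outside an event of probability $K^{-A}$.

This bound is $o(z\sigma)$. If $\eta\sqrt L\le1$, this follows from $z\to\infty$. Otherwise $\sigma>1/L$, so $Q\ge cK/L^{2+\beta}$ and $z\ge\sqrt L$, and it follows from $\eta\to0$.

\emph{Step 4: the remaining inputs.} Given $\mathcal G$, the trains outside $J$ are independent, and their law is conditioned on $\chi=0$. Hence
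\[
\xi_2=G\,(|J|-Kp)\,\E[y(a)\,|\,\chi=0],
\]
and the last factor is at most $C/g$. By Bernstein's inequality, $|J|-Kp\le CL\sqrt{K/g}$ outside an event of probability $K^{-A}$. In that case $\xi_2\le C\sigma L/g=o(\sigma)$.

Apart from the exceptional events, \eqref{need} thus requires $\xi_3\ge(1-o(1))z\sigma$. The conditional second moments of the terms of $X_2(a)$ add up to at most $V(a)/(1-p)=(1+o(1))\sigma^2$. By \eqref{tail} and \eqref{Q},
\[
\PP\big(\xi_3\ge(1-o(1))z\sigma\,\big|\,\mathcal G\big)\le(L/Q)^{1-o(1)}\le L^{-5+o(1)}.
\]
We integrate this over $H$ and sum over $a\in\Gamma_l$, obtaining
\[
\PP(B_{kl}(T))\le CL\cdot\frac{CL}g\cdot L^{-5+o(1)}+CLK^{-A}.
\]
The right side is at most $L^{-3+o(1)}/g$, uniformly in $k$, $l$ and $T$. This proves \eqref{boot}.
\end{proof}

For $s<t$, write $y(t)=\e^{-(t-s)}y(s)+\tilde y$, where $\tilde y$ is due to the spikes in $(s,t]$. Summing Proposition~\ref{prop} over pairs of cells, with their exponential weights, gives $\E[y(s)\tilde y]\le C/(gL^2)$. Consequently
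\begin{equation}
KG^2\,\E[y(s)y(t)]\le C\sigma^2/L^2\quad\text{if }t-s\ge L .
\label{cov}
\end{equation}

\subsection{Fraction of active neurons}

By \eqref{cov}, a silent neuron receives a nearly uncorrelated sample of its input every $L$ time units. This determines how many neurons are reactivated.

\begin{theorem}\label{th:rebirth}
Under \eqref{regime} and \eqref{Q},
\begin{equation}
n_A\sim F\Big(\sigma\sqrt{2\ln t_S}-\sigma\sqrt{2\ln Q}\Big).
\label{rebirth}
\end{equation}
In particular, $c\eta^\beta\le n_A\le C\eta^\beta$.
\end{theorem}

\begin{proof}
Since $Q\le K$ and $\tau>1$, the argument of $F$ lies between $c\eta$ and $C\eta$, and errors $o(\eta)$ in it do not matter. The upper bound is \eqref{transfer} with $d=-z\sigma+o(\eta)$, from Lemma~\ref{lem:gap}(a).

For the lower bound we combine a second moment estimate with concentration, a device due to Frieze~\cite{frieze}. Fix a small $\eps>0$. Lemma~\ref{lem:gap}(b) provides a deterministic set $\mathcal T$ of $M\ge ct_S/L$ times in $(t_0+L,t_0+t_S]$, at mutual distance at least $L$, at which $D\le z\sigma+\eps\eta$. Put $x=(\sqrt{2\tau}-\eps)\sqrt L$ and $q=\e^{-x^2/2}$, so that $Mq\ge1$.

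By \eqref{gauss}, each event $\{\xi(t)\ge x\sigma\}$ with $t\in\mathcal T$ has probability $qK^{o(1)}$. For distinct $s,t\in\mathcal T$ we apply \eqref{tail} to $X(s)+X(t)$. By \eqref{cov}, the second moments of its terms add up to $(2+o(1))\sigma^2$. Hence both events occur with probability at most $q^2K^{o(1)}$. For $\Xi=\max_{t\in\mathcal T}\xi(t)$, the Cauchy--Schwarz inequality now gives
\begin{equation}
\PP(\Xi\ge x\sigma)\ge\frac{(Mq)^2K^{-o(1)}}{Mq+(Mq)^2}\ge K^{-o(1)}.
\label{second}
\end{equation}

We next use Talagrand's inequality in the form of Klein and Rio (Theorems 1.1 and 1.2 of Ref.~\cite{klein}). Let $Y_j$ be independent, and let $\Xi=\max_f\sum_jf(Y_j)$ over a finite family of functions with $\E f(Y_j)=0$, $|f|\le B$ and $\sum_j\mathrm{Var}f(Y_j)\le s^2$. Then, for $w>0$,
\[
\PP(|\Xi-\E\Xi|\ge w)\le2\exp\Big(\frac{-w^2}{2s^2+4B\,\E\Xi+3Bw}\Big).
\]
In our case the $Y_j$ are the input trains, $B=l_2G\le C\sigma^2$, $s^2\le C\sigma^2$, and $\Xi\le\sup m\le2b$. Thus
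\[
\PP(|\Xi-\E\Xi|\ge\eps\eta)\le2K^{-c\eps^2}.
\]
Comparison with \eqref{second} shows that $\E\Xi\ge x\sigma-\eps\eta$. It follows that $\Xi\ge x\sigma-2\eps\eta$ with probability tending to one.

Suppose that this holds and that $u\le(x-z)\sigma-4\eps\eta$. At the maximizing time $t$, Eq.~\eqref{ya} gives
\[
y(t)\ge\Xi-D(t)-u-l_2/K\ge\eps\eta-l_2/K>l_2/K .
\]
By \eqref{recent} the neuron fires in $(t-L,t]$, and so it is active. Since $u$ and $\Xi$ are independent,
\[
n_A\ge(1-o(1))\,F\big(\sqrt{2\tau}\,\eta-z\sigma-5\eps\eta\big).
\]
As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{Depth and Position of the Minimum}
\label{sec:min}

For uniform excitabilities and $g=K^\gamma$, the two branches are explicit. For $0<\gamma<1/3$,
\[
n_A\sim\frac{b\gamma\ln K}{K^\gamma}\;,
\]
whereas for $1/3<\gamma<1$,
\[
n_A\sim\frac1\Delta\sqrt{\frac{b\ln K}{K^{1-\gamma}}}\left(\sqrt\tau-\sqrt{\frac{3\gamma-1}2}\right).
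\]
In particular, $g=\sqrt K$ lies well up the ascending branch. The next theorem covers all couplings up to $K/L^2$, including those between the two branches.

\begin{theorem}\label{th:min}
Fix $1\le l_1<l_2$, $\beta>0$ and $\tau>1$, and let $\kappa=\beta/(\beta+2)$. Let $n_A$ be the $N\to\infty$ active fraction for $t_S=K^\tau$ and any $t_0\ge L$, and let $n_m$ be its infimum over $0<g\le K/L^2$. For large $K$,
\begin{equation}
cK^{-\kappa}L^{6\kappa-5}\le n_m\le CK^{-\kappa}L^{2\kappa}.
\label{depth}
\end{equation}
Every $g$ in this range with $n_A\le2n_m$ satisfies
\begin{equation}
cK^\kappa L^{1-2\kappa}\le g\le CK^\kappa L^{6-6\kappa}.
\label{position}
\end{equation}
\end{theorem}

\begin{proof}
Let $g_-=K^\kappa L^{1-2\kappa}$, and let $g_+$ solve $Q=L^6$. Then $g_+$ is a constant multiple of $K^\kappa L^{6-6\kappa}$. At $g=g_-$ the quantities $h$ and $\eta$ are of the same order, so \eqref{deathup} gives $n_m\le CL/g_-$. This is the upper bound in \eqref{depth}.

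Taking expectations in \eqref{ya} at $t=t_0+t_S$ gives, for every $g$,
\[
(1+g)\,\E y(t)\ge b-\E u-l_2/K\ge c .
\]
We also have $\E y(t)\le l_2(n_A+\e^{-t_S})$. Hence
\begin{equation}
n_A\ge c/(1+g)\qquad(0<g\le K).
\label{trivial}
\end{equation}
Along any sequence with $g\to\infty$ and $g\le g_+$ we have $\eta\le K^{-c}$, and \eqref{deathlow} gives $n_A\ge c\ln g/g$. Every sequence of couplings has a subsequence which is bounded or tends to infinity. Therefore, for large $K$,
\begin{equation}
n_A\ge c\,\frac{\ln(2+g)}{1+g}\qquad(0<g\le g_+).
\label{left}
\end{equation}
For $g_+\le g\le K/L^2$, Theorem~\ref{th:rebirth} gives
\begin{equation}
n_A\ge c\eta^\beta\ge cK^{-\kappa}L^{6\kappa+\beta/2}.
\label{right}
\end{equation}
The right side of \eqref{left} decreases with $g$, so $n_m\ge cL/g_+$. This is the lower bound in \eqref{depth}.

Finally, the bound \eqref{right} is more than twice the upper bound in \eqref{depth}. So is the bound \eqref{left} when $g/g_-$ is below a small constant. This proves \eqref{position}.
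\end{proof}

The case $\beta=1$ is Eq.~\eqref{intro}. As $\beta$ varies, $\kappa$ takes every value in $(0,1)$. Making the most excitable neurons rare thus pushes the minimum arbitrarily close, in exponent, to the bound $c/K$ given by \eqref{trivial}. Since $n_A$ does not decrease with $t_S$, the lower bound in \eqref{depth} also holds for every longer observation time.

\section{Discussion}
\label{sec:disc}

In the setting of Theorem~\ref{th:min}, with uniform excitabilities, inhibition can silence all but a fraction $K^{-1/3+o(1)}$ of a sparse random network, and no more. Two parts of the picture proposed in Ref.~\cite{source} are confirmed along the way. First, Theorem~\ref{th:death} and Lemma~\ref{lem:gap} show that the minimum separates, up to logarithmic factors in $g$, a WTA regime from one in which all neurons are sub-threshold. Second, under \eqref{Q} the least excitable active neurons lie at distance $\sigma\sqrt{2\ln t_S}$ from threshold, to leading order. This is the Kramers relation of Ref.~\cite{source}, whose squared noise intensity corresponds to $2\sigma^2$. No fitted time scale enters at this order.

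The powers of $\ln K$ at the minimum are not determined here. Our lower bound on reactivation requires \eqref{Q}, while the upper bound \eqref{deathup} is smallest at a coupling where the winners are still mean-driven. For the same reason we do not decide whether the minimum lies exactly where the average input of the active neurons crosses the threshold, as proposed in Ref.~\cite{source}. For $\beta=1$ that criterion makes one half of the active neurons supra-threshold. If \eqref{deathup} were sharp near the minimum, minimizing it would give $2h\simeq\sigma\sqrt{2\ln t_S}$, which suggests one third instead. We have not proved this.

The order of limits matters. Our results do not describe the attractor reached by a finite network after an unlimited time, and they do not cover couplings of order $K/\ln K$ or larger, where the Gaussian estimate \eqref{gauss} is no longer available. The logarithmic corrections are large at the in-degrees $K\le600$ simulated in Ref.~\cite{source}, so an exponent fitted there need not be close to $1/3$. The faster growth of $g_m$ reported in Ref.~\cite{luccioli} concerns delayed pulses and in-degrees comparable with $N$. Lemma~\ref{lem:up} uses the instantaneous action of inhibition, and whether the cube-root law survives a delay or a finite synaptic time remains open.

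\section*{APPENDIX A: Limit of Large Networks}

Here we prove Lemma~\ref{lem:limit} by local weak convergence~\cite{aldous}. Since there is no delay, we must show that distant neurons cannot act instantly. Fix $K$, $g$ and a time horizon $T$. Call a train admissible if its inter-spike intervals are at least $T_*$.

Consider one neuron with fixed $I\in(1,l_2]$ and $K$ fixed admissible inputs. Its spike times obey
\[
(I-1)\e^{t^n}=I-v_0+\sum_{n'<n}\e^{t^{n'}}+G\sum_{s<t^n}\e^{s},
\]
where $s$ runs over the input pulses. Specify $n$ and the number of pulses preceding each of $t^1,\dots,t^n$. Then $\e^{t^n}$ is an affine function of $v_0$, with slope at most $-1/b$. For $t^n\le T$ the number of such specifications is bounded independently of the inputs. Hence there is a constant $M_0=M_0(K,T,l_2)$ such that
\begin{equation}
\PP(\text{a spike in }[a,a'])\le M_0(a'-a)
\label{density}
\end{equation}
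for $0\le a\le a'\le T$, the probability being over $v_0$.

Now place independent labels $(u,v_0)$ on the infinite $K$-ary tree, each vertex being driven by its children. A prescription of admissible trains at depth $d$ determines the train of the root. We define times $S_d$, depending only on the labels, such that the train of the root on $[0,S_d)$ is the same for all prescriptions.

Set $S_0=0$. Let $S'$ be the minimum of the times $S_{d-1}$ of the children, so that the input on $[0,S')$ does not depend on the prescription. Let $S_d$ be the first spike of the root at or after $S'$ when it receives only this input. Further pulses can only lower the potential, so under no prescription does the root fire in $[S',S_d)$. Thus $S_d$ has the required property.

The time $S'$ and the input before it are independent of the label of the root. By \eqref{density}, for $t\le T$,
\begin{align*}
\PP(S_d\le t)&\le M_0\,\E\max\{t-S',0\}\\
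&\le M_0K\int_0^t\PP(S_{d-1}\le s)\,ds .
\end{align*}
It follows that $\PP(S_d\le T)\le(M_0KT)^d/d!\to0$.

Almost surely, then, the trains obtained from the empty prescription at depth $d$ are eventually constant in $d$ on each bounded time interval. Their limits solve the dynamics on the tree, and the train of each vertex is the same function of the labels in its subtree. This gives the self-consistent law, and \eqref{density} shows that $\rho$ has no atoms.

In the finite network, the neighborhoods of depth $d$ upstream of two given neurons are disjoint trees with probability tending to one as $N\to\infty$. The actual trains at depth $d$ form an admissible prescription. Choose $T>t_0+t_S$, and let first $N$ and then $d$ tend to infinity. The first two moments of the active fraction converge to $n_A$ and $n_A^2$, which proves convergence in probability.

\section*{APPENDIX B: Fluctuations of the \\ Synaptic Input}

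\begin{proof}[Proof of Lemma~\ref{lem:grid}]
By \eqref{rate}, and since $\rho$ has no atoms, $U_k$ can be cut into at most $CL$ intervals $(a,a']$ with $g\rho((a,a'])\le1/L$. Let $\Gamma_k$ consist of their left ends. For $t\in[a,a']$ write
\[
\xi(t)=\e^{-(t-a)}\xi(a)+\xi_a(t),
\]
where $\xi_a(t)$ is the downward fluctuation of the part of $X(t)$ due to pulses in $(a,t]$. The second moments of the terms of this part add up to at most $l_2G/L$. By \eqref{tail}, $\PP(\xi_a(t)>C\sigma)\le K^{-A-2}$ for a large constant $C$.

Subdivide these intervals into at most $CK$ pieces $(s,s']$ in total, each with $g\rho((s,s'])\le1/K$. On such a piece new pulses can only increase $X$, and they add at most $1/K$ to its mean. Hence
\[
\xi_a(t^-)\le\max\{\xi_a(s),0\}+1/K,\qquad t\in(s,s'].
\]
A union bound over the pieces proves the first inequality. The second follows because \eqref{crude} gives $\PP(\xi(a)>C\eta)\le K^{-A-2}$ for each $a\in\Gamma_k$.
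\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Lemmas~\ref{lem:up} and~\ref{lem:low} give $m(t)=b+o(1)$ for $t\ge R/4$. We use the identity
\[
y(t)^2=\sum_{t^n\le t}\e^{-2(t-t^n)}\big[1+2y((t^n)^-)\big].
\]
For $t\ge R/2$, the first term in the bracket contributes to $g\,\E y(t)^2$ the amount
\begin{align*}
g\int_0^t\e^{-2(t-s)}\rho(ds)&=m(t)-\int_0^t\e^{-2(t-s)}m(s)\,ds\\
&=b/2+o(1).
\end{align*}
By Lemma~\ref{lem:refr}, outside an event of probability $K^{-A}$, all the spikes in a given cell have $y((t^n)^-)\le l_2\e^{-R}$. The second term therefore contributes at most $C(\e^{-R}+gK^{-A})=o(1)$. Thus $V(t)=(1+o(1))\sigma^2$. The same holds for $\mathrm{Var}X(t)=V(t)-m(t)^2/K$, because $g\to\infty$.

The upper bound in \eqref{gauss} is now \eqref{tail}. For the lower bound we use Kolmogorov's converse exponential inequality (Theorem 5.2.2 of Ref.~\cite{stout}). It states that for each $\eps>0$ there are $x_0,\theta_0>0$ with the following property. If $S$ is a sum of independent centered variables, with total variance $s^2$ and each bounded in modulus by $B$, then
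\[
\PP(S>xs)\ge\e^{-(1+\eps)x^2/2}
\]
whenever $x\ge x_0$ and $xB/s\le\theta_0$. For $S=\xi(t)$ we have $B=l_2G$, so that $xB/s=O(\eta)\to0$.
\end{proof}

\end{document}
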